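# Sequential Stein Tests with the Optimal Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential kernelized Stein discrepancy test of Martinez-Taboada and Ramdas checks the fit of an unnormalized density using its score at the observations and a global bound on the Stein kernel. Under moment conditions, its wealth is guaranteed a growth rate that is always below 1/2. We replace the kernel bound by a one-sided curvature bound and determine, for every alternative $Q$, the largest growth rate attainable from that bound and the observed scores. A single test attains this rate, with no moment conditions and the same order of cost per round. Its expected stopping time is optimal to first order. When $Q$ has full support, the rate is $\mathrm{KL}(Q\|P)$, which no test of any kind can exceed. If the unnormalized density can be evaluated, this holds for every $Q$ and no curvature bound is needed. We also prove a finite-sample bound on the stopping time and extend the growth theorem to compact composite nulls.

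## 1 INTRODUCTION

Consider an analyst who has fitted an energy-based model and now receives costly measurements one at a time. If the model is wrong, the analyst would like to find out from as few measurements as possible. This is the sequential goodness-of-fit problem: given i.i.d. data $X_1,X_2,\ldots\sim Q$, test $H_0:Q=P$ against $H_1:Q\ne P$ while monitoring the evidence continuously. The density of $P$ is known only up to a constant, so likelihood ratios are unavailable.

Martinez-Taboada and Ramdas (2025), henceforth MR, addressed this problem by betting on the kernelized Stein discrepancy (KSD). Their main theorem gives an asymptotic lower bound $r^*$ on the growth rate of the wealth. A bettor who knew $Q$ and the normalizing constant would earn $\mathrm{KL}(Q\|P)$, and the gap can be large. We always have $r^*<1/2$. For a shifted standard Gaussian in dimension $d\ge3$, $r^*$ falls short by a factor of at least $\sqrt2(d-2)$, whichever kernel bound is used.

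We close this gap by betting on transport maps, of which Stein payoffs are the linearization. The resulting test has the following guarantees.

- **Optimal growth.** The wealth grows at an exact rate $\Gamma(Q)$ for every $Q$, and no procedure with the same inputs does better. For alternatives with full support, $\Gamma(Q)=\mathrm{KL}(Q\|P)$, however loose the curvature bound is. With density evaluations, this equality holds for all $Q$.
- **Stopping times.** The expected stopping time is asymptotic to $\log(1/\alpha)/\Gamma(Q)$. It also obeys an explicit bound at every level $\alpha$.
- **Composite nulls.** For compact families, the growth rate is the infimum of the individual rates. MR proved only validity in this case.

Sections 2 and 3 review earlier work and fix notation. Section 4 presents the test and the theorems, Section 5 derives curvature bounds, and Section 6 gives Gaussian comparisons. Proofs are in Appendix A.

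## 2 RELATED WORK

Batch KSD tests and diagnostics are due to Liu et al. (2016), Chwialkowski et al. (2016) and Gorham and Mackey (2017). Zhou and Liu (2024) gave a sequential test for bounded scores, and MR allowed unbounded ones. Dombowsky et al. (2026) construct e-values for unnormalized models by running Markov chains. Given a statistic proportional to the likelihood ratio, these approach log-optimality up to a term governed by mixing. Our test runs no chain and does not know the alternative.

Waudby-Smith et al. (2025) obtain optimal growth and rejection times relative to a given class of bets. Ram and Ramdas (2026, Theorem 7.2) prove that one e-process attains the rate $\inf_{P\in\mathcal P}\mathrm{KL}(Q\|P)$ wherever this functional is weakly lower semicontinuous. The existence of a process with the KL rate is therefore known when the null is fully specified. Their construction uses the level sets of this functional, which the observed scores do not provide. Our contribution is to identify and attain the optimum under this restricted information. The theorem also quantifies the blindness of score-based methods to regions without data, noted by Wenliang and Kanagawa (2020).

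Several of our tools are borrowed. The change-of-variables identity underlies targeted free energy perturbation (Jarzynski, 2002). Its link to the Stein operator underlies Stein variational gradient descent (Liu and Wang, 2016), and Lemma 1 resembles the descent lemma for that method (Korba et al., 2020). We recover a convex function from its gradients as in Rockafellar (1970, Theorem 24.8), and our duality argument uses the program of Eisenberg and Gale (1959). Countable mixtures with delayed starts are standard; see Ramdas (2026) for their use in two-sample testing. The change-of-measure and covering arguments follow Wald (1945, 1949).

## 3 BACKGROUND

### 3.1 The Kernelized Stein Discrepancy

Throughout, $P$ has a positive $C^1$ density $p\propto\tilde p$ on $\mathbb R^d$, with score $s=\nabla\log p$. The law $Q$ is an arbitrary Borel probability measure with support $S$. Unmarked expectations and probabilities are under $Q$.

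Like MR, we use the kernel $k(x,y)=(1+|x-y|^2)^{-1/2}$, with reproducing kernel Hilbert space $\mathcal H$. The feature $\xi(x)=s(x)k(\cdot,x)+\nabla_xk(\cdot,x)\in\mathcal H^d$ represents the Stein operator:
$$\langle u,\xi(x)\rangle=s(x)\cdot u(x)+\operatorname{div}u(x),\qquad u\in\mathcal H^d.$$
The Stein kernel is $h_p(x,y)=\langle\xi(x),\xi(y)\rangle$, and $h_p(x,x)=|s(x)|^2+d$. We write $\sigma^2=\mathbb E\,h_p(X,X)$. When $\sigma^2<\infty$, the KSD is $D=\|\mathbb E\,\xi(X)\|$.

### 3.2 Testing by Betting

A test supermartingale is a nonnegative process $\mathcal K_t$ with $\mathcal K_0=1$ that is a supermartingale under the null. By Ville's inequality, the stopping time
$$\tau=\min\{t\ge1:\mathcal K_t\ge1/\alpha\}$$
has level $\alpha\in(0,1)$, meaning that $\mathbb P_P(\tau<\infty)\le\alpha$.

MR assume a known function $M_p(y)\ge-\inf_xh_p(x,y)$. Put $g^*(x)=\mathbb E\,h_p(X,x)/\mathbb EM_p(X)$. If $\sigma^2<\infty$, $\mathbb EM_p(X)<\infty$ and $\mathbb Eg^*(X)>0$, their Theorem 2 shows that their wealth satisfies
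$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ge r^*:=\frac{(\mathbb Eg^*(X))^2/2}{\mathbb Eg^*(X)+\mathbb E[g^*(X)^2]}.$$
Dropping either term of the denominator gives
$$r^*<\min\left\{\frac12,\ \frac{D^2}{2\,\mathbb EM_p(X)}\right\}.\tag{1}$$

## 4 SEQUENTIAL GOODNESS-OF-FIT BY TRANSPORT

For an injective $C^1$ map $\Phi:\mathbb R^d\to\mathbb R^d$, a change of variables gives
$$\mathbb E_P\left[\frac{p(\Phi(X))}{p(X)}\,|\det\nabla\Phi(X)|\right]=P(\Phi(\mathbb R^d))\le1.\tag{2}$$
The payoff in brackets is nonnegative and free of the normalizing constant. For $\Phi=\mathrm{id}+ru$, its derivative at $r=0$ is the Stein payoff $\langle u,\xi(X)\rangle$. To use (2) with scores alone, we need lower bounds on density ratios.

**Definition 1 (Certificate).** A certificate for $p$ is a $C^1$ function $\Psi$ such that $\log p+\Psi$ is convex.

A certificate always exists, since $\Psi=-\log\tilde p$ is one. If $\nabla^2\log p\succeq-LI$, then $\Psi(x)=L|x|^2/2$ is another, and it requires only the number $L$. Convexity gives
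$$c(x,y):=(s(x)+\nabla\Psi(x))\cdot(y-x)+\Psi(x)-\Psi(y)\le\log\frac{p(y)}{p(x)}.\tag{3}$$
The bound improves if we travel from $x$ to $y$ through a set $Z$ of points where the score is known:
$$\ell_Z(x,y):=\sup\Big\{\sum_{i=0}^nc(z_i,z_{i+1}):\ n\ge0,\ z_0=x,\ z_{n+1}=y,\ z_1,\ldots,z_n\in Z\Big\}.$$
The function $\ell_Z$ increases with $Z$, and summing (3) gives
$$c(x,y)\le\ell_Z(x,y)\le\log\frac{p(y)}{p(x)}.\tag{4}$$
Cycles have nonpositive total, so for finite $Z$ computing $\ell_Z$ is a shortest-path problem.

We next formalize what can be learned from these inputs.

**Definition 2 (Score-based procedure).** A *$\Psi$-model* is a pair $(p',s')$, consisting of a positive probability density and a Borel vector field, that satisfies (3) for all $x,y$. A *score-based* wealth or test depends only on $\Psi$ and the pairs $(X_i,s(X_i))$ observed so far. It is *valid* if, for every $\Psi$-model, when run on $(X_i,s'(X_i))$ with $X_i\sim P'$, the wealth has mean at most one at each time, or the test has level $\alpha$.

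Thus the $\Psi$-models are all densities with $\log p'+\Psi$ convex. The field $s'$ equals $\nabla\log p'$ wherever that gradient exists, which is almost everywhere. Call a model *matching* if $s'=s$ on $S$, and define
$$\Gamma(Q):=\inf\{\mathrm{KL}(Q\|P'):(p',s')\text{ is a matching }\Psi\text{-model}\}.$$
Since $(p,s)$ is matching, $\Gamma(Q)\le\mathrm{KL}(Q\|P)$.

### 4.1 Simple Null Hypothesis

We divide the initial wealth among countably many accounts. Account $a$ receives weight $w_a$ and uses a predictable payoff $\mathcal S_{a,t}$, which equals one until the account opens. The wealth is
$$\mathcal K_t=\sum_aw_a\prod_{i\le t}\mathcal S_{a,i}(X_i).\tag{5}$$
There are three kinds of account. The first moves the observation along the empirical KSD witness.

**Definition 3 (Stein accounts).** Let $\Xi_t=\sum_{i\le t}\xi(X_i)$ and $V_t=\sum_{i\le t}h_p(X_i,X_i)$. Set $u_1=0$ and $u_{t+1}=\Xi_t/(\|\Xi_t\|^2+V_t)^{1/2}$. Account $j\ge1$ has weight $1/(2j(j+1))$ and step size $r=2^{-j}$. In rounds $t>2^j$ its payoff is
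$$\exp\{c(x,x+ru_t(x))+r\operatorname{div}u_t(x)-r^2\}.$$

The other accounts use the anchors $Z_t=(X_1,\ldots,X_{m_t})$, where $m_t=\lfloor(t-1)^{1/3}\rfloor$. Their payoffs have the form
$$\varepsilon+(1-\varepsilon)W(x;Z_t).$$

**Definition 4 (Dilation accounts).** For $i,j\ge1$, account $(i,j)$ has weight $2^{-i-j-2}$ and bets in rounds $t>2^{i+j}$. It uses $\varepsilon=2^{-i}$, $b=2^{-j}$ and
$$W(x;Z)=\frac1m\sum_{l=1}^mb^{-d}\exp\ell_Z\Big(x,\frac{x-z_l}{b}\Big),\qquad Z=(z_1,\ldots,z_m).$$

If the upper bound in (4) is attained, this $W$ is a kernel density estimate divided by $p$. The smoothing kernel is $p$ itself, so the normalizing constant cancels.

**Definition 5 (Plan accounts).** A *plan* consists of a partition of $C_R=[-R,R)^d$, with $R\in\mathbb N$, into equal half-open dyadic cubes, together with rationals $\pi_{AB}\ge0$ indexed by pairs of cubes. We require $\sum_A\pi_{AB}\le1$ for each $B$. With $y_A$ the centre of $A$, let
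$$W(x;Z)=\sum_{A,B}\pi_{AB}\mathbf 1_A(x)\exp\ell_Z(x,x+y_B-y_A).$$
Enumerate all pairs of a plan and a value $\varepsilon\in\{2^{-1},2^{-2},\ldots\}$. If the $i$th pair has $N_i$ cubes, its account has weight $2^{-i-2}$ and bets in rounds $t>(2^iN_i)^3$.

**Theorem 1 (Validity under the null).** *For every $\Psi$-model, (5) is a test supermartingale. In particular, $\tau$ is a valid score-based test of level $\alpha$.*

> **Algorithm 1 (Sequential transport test).** The inputs are $\alpha$, $s$ and $\Psi$. For $t=1,2,\ldots$:
> 1. Observe $X_t$ and evaluate $s(X_t)$ and $\nabla\Psi(X_t)$.
> 2. Multiply each open account by its payoff at $X_t$, and compute (5).
> 3. If $\mathcal K_t\ge1/\alpha$, reject. Otherwise update the witness and the anchors.

The witness costs $O(td)$ operations in round $t$, and paths from $X_t$ to all anchors cost $O(m_t^2d+m_t^3)$. There are $O(t^{1/3}\log t)$ destination points. Each needs $O(m_td)$ operations and one value of $\Psi$. With a quadratic certificate, a round therefore takes one score evaluation and $O(td)$ operations, as in MR.

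Our main result follows. We use the convention $1/\infty=0$.

**Theorem 2 (Optimal e-power under the alternative).** *Let $\Psi$ be any certificate and $Q$ any distribution on $\mathbb R^d$.*

*(a) Almost surely,*
$$\lim_{t\to\infty}\frac{\log\mathcal K_t}{t}=\Gamma(Q).$$

*(b) If $Q\ne P$, then $\Gamma(Q)>0$, $\mathbb E\tau<\infty$ for every $\alpha$, and*
$$\lim_{\alpha\to0}\frac{\mathbb E\tau}{\log(1/\alpha)}=\frac1{\Gamma(Q)}.$$

*(c) Every valid score-based wealth $\mathcal K'$ satisfies $\limsup_tt^{-1}\log\mathcal K'_t\le\Gamma(Q)$ almost surely. If $Q\neq P$, every valid score-based test $\tau'$ satisfies $\mathbb E\tau'\ge\log(1/\alpha)/\Gamma(Q)$.*

*(d) If $Q$ has full support, or if $\Psi=-\log\tilde p$, then $\Gamma(Q)=\mathrm{KL}(Q\|P)$. In these cases (c) extends to every procedure that is valid under $P$, and (a) and (b) hold even if the plan accounts never open.*

Applying (d) to the wealth of MR shows that $r^*\le\mathrm{KL}(Q\|P)$. In the cases covered by (d), we thus replace their lower bound by the largest possible limit, and remove all three of their conditions on $Q$. In the remaining cases, $\Gamma$ and $r^*$ rest on different side information, and we claim no ordering between them.

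The limit in (a) may be approached slowly, since the dilation accounts estimate a density and the plan accounts are an enumeration. The Stein accounts give a guarantee that does not wait for either.

**Theorem 3 (Finite-sample stopping time).** *Suppose that $L|x|^2/2-\Psi(x)$ is convex for some $L\ge0$, that $\sigma^2<\infty$, and that $D>0$. Put $\kappa=L+2$ and $\delta=\min(D,1)$. For every $\alpha$,*
$$\mathbb E\tau\le\frac{100\,\sigma^2}{D^2}+\frac{8\kappa}{\delta^2}\log\frac{6\log_2^2(4\kappa/\delta)}{\alpha}.$$

By (1), the approximate stopping time $\log(1/\alpha)/r^*$ of MR exceeds $2\,\mathbb E[M_p(X)]\log(1/\alpha)/D^2$. For $D\le1$, Theorem 3 replaces $2\,\mathbb EM_p(X)$ by $8(L+2)$ in the coefficient of $\log(1/\alpha)/D^2$. For a standard Gaussian null, the former grows with the dimension and the latter does not (Section 6).

### 4.2 Composite Null Hypothesis

Consider a family $\{P_\theta:\theta\in\Theta\}$ of positive $C^1$ densities with certificates $\Psi_\theta$, wealths $\mathcal K_t^\theta$ and rates $\Gamma_\theta$. Following MR, set $\mathcal K_t^C=\inf_\theta\mathcal K_t^\theta$, and let $\tau^C$ be the first time it reaches $1/\alpha$.

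**Theorem 4.** *Let $\Theta$ be a compact metric space. Suppose that $s_\theta(x)$, $\Psi_\theta(x)$ and $\nabla\Psi_\theta(x)$ are continuous in $\theta$ for each $x$. Then $\tau^C$ has level $\alpha$ under every $P_\theta$. For every $Q$, almost surely,*
$$\lim_{t\to\infty}\frac{\log\mathcal K_t^C}{t}=\Gamma^C:=\inf_\theta\Gamma_\theta(Q).$$
*If $Q$ is outside the family, then $\Gamma^C>0$ and $\mathbb E\tau^C/\log(1/\alpha)\to1/\Gamma^C$ as $\alpha\to0$.*

In the cases of Theorem 2(d), $\Gamma^C=\inf_\theta\mathrm{KL}(Q\|P_\theta)$, which is optimal among all valid procedures.

## 5 DERIVATION OF CERTIFICATES

### 5.1 A General Approach

Some global information about $p$ is unavoidable. The following observation is in the spirit of Lusin-type theorems for gradients (Alberti, 1991).

**Proposition 1.** *Suppose a test sees only the observations and their scores, and has level $\alpha$ for every positive $C^1$ null density. Then, for every such null and every $Q$ with a density, it rejects with probability at most $\alpha$.*

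Very coarse information suffices, however. Suppose that $p$ is $C^2$ and $\nabla^2\log p(x)\succeq-\lambda(|x|)I$ for a nondecreasing $C^1$ function $\lambda$. Then $\Psi(x)=\int_0^{|x|}v\lambda(v)\,dv$ has Hessian at least $\lambda(|x|)I$, so it is a certificate. Every positive $C^2$ density admits such a $\lambda$. Enlarging $\lambda$ leaves the rate unchanged when $Q$ has full support, whereas enlarging $M_p$ decreases $r^*$.

### 5.2 Specific Examples

All three models studied by MR have the certificate $L|x|^2/2$.

**Gaussian distribution.** For $\mathcal N(\theta,I)$, take $L=1$.

**Intractable model.** Here $\log\tilde p(x)=\theta_1\tanh x_1+\theta_2\tanh x_2-|x|^2/2$. Since $|\tanh''|\le1$, take $L=1+\max(|\theta_1|,|\theta_2|)$.

**Gaussian-Bernoulli restricted Boltzmann machine.** Here $\log\tilde p(x)+|x|^2/2$ is a log-sum-exp of affine functions, and so is convex. Thus $L=1$ works for all weights and all numbers of units.

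## 6 GAUSSIAN COMPARISONS

The next result quantifies the gain over $r^*$ and shows when Theorem 3 is sharp.

**Proposition 2.** *(a) Let $d\ge3$, $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,I)$ with $\mu\ne0$. Every admissible $M_p$ satisfies $\mathbb EM_p(X)\ge\sqrt{d-2}$ and*
$$r^*\le\frac{\mathrm{KL}(Q\|P)}{\sqrt2\,(d-2)}.$$

*(b) Let $P=\mathcal N(0,I/L)$ with $L\ge d$. Let $0<\delta\le1$ and $v\ge4Ld$. Every level-$\alpha$ test $\tau'$ satisfies*
$$\sup_{Q:\ D=\delta,\ \sigma^2\le v}\mathbb E\tau'\ge\frac{\max\{L\log(1/\alpha),\ (1-\alpha)v/2\}}{\delta^2}.$$

For the nulls in (b) and $\alpha\le1/2$, Theorem 3 is therefore minimax optimal up to an absolute constant and its iterated logarithm.

The support condition in Theorem 2(d) cannot be dropped. Let $P=\mathcal N(0,1)$, let $\Psi(x)=Lx^2/2$ with $L\ge1$, and let $Q$ be the half-normal law on $[0,\infty)$. A matching density equals $ae^{-x^2/2}$ for $x\ge0$. By (3) at the origin, it is at least $ae^{-Lx^2/2}$ for $x<0$, and equality defines a matching model. Maximizing $a$ gives
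$$\Gamma(Q)=\log(1+L^{-1/2}),\qquad\text{whereas}\qquad\mathrm{KL}(Q\|P)=\log2.$$

## 7 CONCLUSION

We have determined the best growth rate of a sequential test that knows a curvature bound and the scores at the observations, and given a test that attains it against every alternative. Against alternatives with full support, these inputs are worth as much, to first order, as knowing both distributions.

The results are theoretical and concern i.i.d. data. We have not bounded the speed of convergence to $\Gamma(Q)$. Doing so for structured alternatives in high dimension, and treating dependent data, remain open.

## A PROOFS

### A.1 Notation

Write $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, $X_{1:n}=(X_1,\ldots,X_n)$, $\xi_i=\xi(X_i)$ and $\ell=\ell_S$. For a dilation account and a plan account, respectively, define
$$W^*(x)=\int b^{-d}e^{\ell(x,(x-z)/b)}\,Q(dz),\qquad W^*(x)=\sum_{A,B}\pi_{AB}\mathbf 1_A(x)e^{\ell(x,x+y_B-y_A)}.$$
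The *value* of such an account is
$$G=\int\log(\varepsilon+(1-\varepsilon)W^*)\,dQ\in[\log\varepsilon,\infty].$$
Let $G_{\rm dil}$ and $G_{\rm plan}$ be the suprema of the values over the two families.

### A.2 Preliminary Results

Besides Wald's identity and the inequalities of Ville, Hoeffding and Azuma, we use three classical facts.

- **(F1)** A family of convex functions that is uniformly bounded on a neighbourhood of a compact convex set is equi-Lipschitz on that set (Rockafellar, 1970, Theorem 10.6).
- **(F2)** If a finite measure $\nu$ on $\mathbb R^d$ is singular with respect to Lebesgue measure, then $b^{-d}\nu\{z:|z-x|<b\}\to\infty$ as $b\to0$, for $\nu$-almost every $x$ (Rudin, 1987, Theorem 7.15).
- **(F3)** $\mathrm{KL}(Q\|P')$ is the supremum of $\int\varphi\,dQ$ over bounded continuous $\varphi$ with $\int e^\varphi dP'=1$. This is the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3).

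### A.3 Auxiliary Results

**Lemma 1.** *Let $u\in\mathcal H^d$ with $\|u\|\le1$, and let $0<r\le1/2$. Then $|u(x)|\le1$ for all $x$, the map $\Phi=\mathrm{id}+ru$ is injective and $C^1$, and*
$$\det\nabla\Phi(x)\ge\exp\{r\operatorname{div}u(x)-r^2\}.$$

*Proof.* Since $k$ is smooth, so is $u$. The element $k(\cdot,x)$ has norm one, so $|u(x)|\le1$. The elements $\partial_{x_i}k(\cdot,x)$ are orthonormal, because $\partial_{x_i}\partial_{y_j}k(x,y)=\mathbf 1\{i=j\}$ at $y=x$. Bessel's inequality, applied to each coordinate of $u$, gives $\|\nabla u(x)\|_F\le1$. Hence $|\Phi(x)-\Phi(y)|\ge|x-y|/2$.

For $J=r\nabla u(x)$ and $n\ge2$, we have $|\operatorname{tr}J^n|\le\|J\|_F^n\le r^n$. The logarithmic series gives
$$\log\det(I+J)\ge\operatorname{tr}J-\sum_{n\ge2}\frac{r^n}{n}\ge\operatorname{tr}J-r^2.\qquad\square$$

The next lemma is a scale-free regret bound of a familiar type (Orabona and Pál, 2018).

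**Lemma 2.** *For every data sequence, $\sum_{i\le t}\langle u_i,\xi_i\rangle\ge\|\Xi_t\|-4\sqrt{V_t}$.*

*Proof.* Let $\rho_t=(\|\Xi_t\|^2+V_t)^{1/2}$, $a=\|\xi_t\|>0$ and $\Delta_t=\rho_t-\rho_{t-1}-\langle u_t,\xi_t\rangle$. The triangle inequality gives $\rho_t\le\rho_{t-1}+\sqrt2a$, so $\Delta_t\le(1+\sqrt2)a$. For $t\ge2$, we also have
$$\rho_t-\rho_{t-1}\le\frac{\rho_t^2-\rho_{t-1}^2}{2\rho_{t-1}}=\langle u_t,\xi_t\rangle+\frac{a^2}{\rho_{t-1}}.$$
Thus $\Delta_t\le a^2/M$ for all $t\ge1$, where $M=\max\{\sqrt{V_{t-1}},a/(1+\sqrt2)\}$. Since $\sqrt{V_t}+\sqrt{V_{t-1}}\le4M$ and $a^2=V_t-V_{t-1}$, we get $\Delta_t\le4(\sqrt{V_t}-\sqrt{V_{t-1}})$. Sum over the rounds and use $\rho_t\ge\|\Xi_t\|$. $\square$

**Lemma 3.** *If a dilation or plan account has value $G>\gamma$, where $\gamma\in\mathbb R$, then*
$$\sum_t\mathbb P(\log\mathcal K_t<\gamma t)<\infty.\tag{6}$$

*Proof.* *Two properties of $W$.* Suppose $Z$ consists of blocks $Z^1,\ldots,Z^N$ of length $n$, followed by fewer than $n$ further points. Since $\ell_Z\ge\ell_{Z^l}$ for each $l$, both kinds of account satisfy
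$$W(x;Z)\ge\frac1{N+1}\sum_{l=1}^NW(x;Z^l).\tag{7}$$

Almost surely the sample is a dense subset of $S$. As $c$ is continuous, $\ell_{X_{1:n}}$ then increases pointwise to $\ell$. It follows that, for each $x$,
$$\liminf_nW(x;X_{1:n})\ge W^*(x)\quad\text{almost surely}.\tag{8}$$
For a plan this is immediate. For a dilation, fix $n_0$, keep only the summands with index above $n_0$, and replace $\ell_{X_{1:n}}$ by the smaller $\ell_{X_{1:n_0}}$. Apply the strong law for nonnegative variables conditionally on $X_{1:n_0}$. Then let $n_0\to\infty$ by monotone convergence.

*Reduction to independent blocks.* Fix $\gamma<\gamma_1<\gamma_2<G$. For a large enough constant $J>0$, the function
$$\chi(v)=\min\{J,\log(\varepsilon+(1-\varepsilon)v)\}$$
satisfies $\int\chi(W^*)\,dQ>\gamma_2$. It is bounded, concave and nondecreasing. By (8) and Fatou's lemma, there is $n$ such that
$$\mathbb E\int\chi(W(x;X_{1:n}))\,Q(dx)>\gamma_2.\tag{9}$$
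Cut the data into consecutive blocks $Z^l$ of length $n$. The variables $\zeta_l=\int\chi(W(x;Z^l))\,Q(dx)$ are i.i.d. and bounded, with mean above $\gamma_2$. For $t\ge2$, put $Y_t=\chi(W(X_t;Z_t))$ and $N=\lfloor m_t/n\rfloor$. By (7) and concavity,
$$\mu_t:=\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\frac{\log\varepsilon+\sum_{l\le N}\zeta_l}{N+1}.$$

*Concentration.* Hoeffding's inequality gives $\mathbb P(\mu_t<\gamma_2)\le c_1\exp(-c_2t^{1/3})$ for some $c_1,c_2>0$. Apply Azuma's inequality to the bounded martingale differences $Y_i-\mu_i$. For some $c_3>0$ and all large $t$, it yields
$$\mathbb P\Big(\sum_{\sqrt t<i\le t}Y_i<\gamma_1(t-\lfloor\sqrt t\rfloor)\Big)\le e^{-c_3t}+\sum_{i>\sqrt t}c_1e^{-c_2i^{1/3}}.$$
The right side is summable in $t$. For large $t$, the account is open in every round after $\sqrt t$. If its weight is $w$, then
$$\log\mathcal K_t\ge\log w+\sqrt t\log\varepsilon+\sum_{\sqrt t<i\le t}Y_i.$$
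Since $\gamma_1>\gamma$, this proves (6). $\square$

**Proposition 3.** *If $S=\mathbb R^d$ or $\Psi=-\log\tilde p$, then $G_{\rm dil}\ge\mathrm{KL}(Q\|P)$.*

*Proof.* In both cases $\ell(x,y)=\log(p(y)/p(x))$. If $\Psi=-\log\tilde p$, then (3) is already an equality. If $S=\mathbb R^d$, subdivide the segment from $x$ to $y$. The terms in $\Psi$ telescope, and the remaining terms form a Riemann sum for the increment of $\log p+\Psi$.

Hence $W^*=(Q*p_b)/p$, where $p_b(x)=b^{-d}p(x/b)$. Write $Q=q\,dx+Q_{\rm s}$ with $Q_{\rm s}$ singular.

Suppose $Q_{\rm s}\ne0$. Since $p$ is bounded away from zero on the unit ball, (F2) gives $Q*p_b\to\infty$ at $Q_{\rm s}$-almost every point. The integrand defining $G$ is at least $\log\varepsilon$, so Fatou's lemma gives $G_{\rm dil}=\infty$.

Suppose $Q_{\rm s}=0$. Then $q*p_b\to q$ in $L^1$, and so almost everywhere along a subsequence of $b=2^{-j}$. Fatou's lemma gives $G_{\rm dil}\ge\mathrm{KL}(Q\|P)+\log(1-\varepsilon)$. Let $\varepsilon\to0$. $\square$

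The next proposition is the duality behind Theorem 2. It builds a matching model from the dual variables of optimal plans.

**Proposition 4.** *Either $G_{\rm plan}=\infty$, or some matching model satisfies $\mathrm{KL}(Q\|P')\le G_{\rm plan}$.*

*Proof.* *Regularity of $\ell$.* Concatenating paths gives
$$\ell(x,y)\ge\ell(x,z)+\ell(z,y),\qquad z\in S.\tag{10}$$
By (4), $\ell(x,x)=0$ and $\ell$ is locally bounded. The function $\ell(x,\cdot)+\Psi$ is a supremum of affine functions, and so is convex. By (F1), the functions $\ell(x,\cdot)$ with $x\in C_R$ are uniformly equicontinuous on $C_R$. For $x,x'\in S$, (4) and (10) give
$$|\ell(x,y)-\ell(x',y)|\le\max\{|c(x,x')|,|c(x',x)|\}.$$
As $c$ is continuous and vanishes on the diagonal, $\ell$ is uniformly continuous on $(S\cap C_R)\times C_R$.

For each large $R$, choose a partition of $C_R$ into equal dyadic cubes of diameter at most $1/R$, such that $\ell$ oscillates by at most $1/R$ on each product $(S\cap A)\times B$. Let $\mathcal A$ be the set of cubes with $Q(A)>0$. For $A\in\mathcal A$, pick $x_A\in S\cap A$ and put $a_{AB}=e^{\ell(x_A,y_B)}$.

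*An optimal plan.* Among nonnegative matrices $\pi$ with rows in $\mathcal A$ and column sums at most one, maximize
$$\sum_{A\in\mathcal A}Q(A)\log U_A,\qquad U_A=\sum_B\pi_{AB}a_{AB}.$$
A maximizer exists and has every $U_A>0$. Put $\beta_A=Q(A)/U_A$. The partial derivative of the objective in $\pi_{AB}$ is $\beta_Aa_{AB}$. The feasible set is convex, so the maximizer also maximizes the linearized objective. Therefore
$$\sum_B\max_{A\in\mathcal A}\beta_Aa_{AB}=\sum_{A,B}\pi_{AB}\beta_Aa_{AB}=Q(C_R)\le1.\tag{11}$$
With $\nu$ the volume of a cube, define
$$f_R(y)=\nu^{-1}\max_{A\in\mathcal A}\beta_Ae^{\ell(x_A,y)}\quad(y\in\mathbb R^d),\qquad F_R(B)=\int_Bf_R.$$
The oscillation bound, (11) and $\ell(x_A,x_A)=0$ imply
$$F_R(C_R)\le e^{1/R},\qquad F_R(A)\ge e^{-1/R}\beta_A\quad(A\in\mathcal A).\tag{12}$$

Choose a rational plan lying entrywise between $e^{-1/R}\pi$ and $\pi$, with zero rows outside $\mathcal A$. For $A\in\mathcal A$ and $x\in S\cap A$, it satisfies
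$$W^*(x)\ge e^{-2/R}U_A\ge e^{-3/R}\frac{Q(A)}{F_R(A)}.$$
Set $H_R=\sum_{A\in\mathcal A}Q(A)\log(Q(A)/F_R(A))$. For each allowed $\varepsilon$,
$$G_{\rm plan}\ge H_R-3/R+\log(1-\varepsilon)+Q(C_R^c)\log\varepsilon.$$
Letting $R\to\infty$ and then $\varepsilon\to0$ gives
$$G_{\rm plan}\ge\limsup_RH_R.\tag{13}$$

*A limiting model.* The function $\phi_R=\log f_R+\Psi$ is convex. By (4) and (10),
$$\log f_R(y)-\log f_R(z)\ge c(z,y),\qquad z\in S,\ y\in\mathbb R^d.\tag{14}$$
Convexity bounds $\phi_R(x)$ by its average over the unit ball around $x$. When that ball lies in $C_R$, Jensen's inequality and (12) bound the average of $\log f_R$ by a constant depending only on $d$. So on each compact set, $\phi_R$ is bounded above uniformly in large $R$.

If $\phi_R(0)\to-\infty$ along a subsequence, the inequality $2\phi_R(x)\le\phi_R(0)+\phi_R(2x)$ shows that $f_R\to0$ locally uniformly along it. Otherwise, $\phi_R(x)\ge2\phi_R(0)-\phi_R(-x)$ gives uniform local lower bounds. Then (F1) and the Arzelà–Ascoli theorem give a subsequence along which $\phi_R$ converges locally uniformly to a finite convex function.

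In either case, $f_R\to f$ locally uniformly along a subsequence, and $\int f\le1$ by (12). If $f\not\equiv0$, then $p'=f/\int f$ is positive, $\log p'+\Psi$ is convex, and $p'$ inherits (14). Set $s'=s$ on $S$. Elsewhere, let $s'+\nabla\Psi$ be the subgradient of $\log p'+\Psi$ of least norm. This defines a matching model.

*Comparing divergences.* For $a\ge0$, $b>0$ and $v\in\mathbb R$, we have $a\log(a/b)\ge av+a-be^v$. Take $\varphi$ continuous with compact support, and sum this inequality over all cubes with $v=\varphi(y_A)$:
$$H_R\ge\sum_AQ(A)\varphi(y_A)-\sum_AF_R(A)(e^{\varphi(y_A)}-1)+Q(C_R)-F_R(C_R).$$
Passing to the limit along the subsequence, and using (12) and (13), gives
$$G_{\rm plan}\ge\int\varphi\,dQ-\int(e^\varphi-1)f.$$
By cutoff and dominated convergence, this extends to every bounded continuous $\varphi$. If $f\equiv0$, constant functions give $G_{\rm plan}=\infty$. Otherwise the last integral vanishes whenever $\int e^\varphi dP'=1$, and (F3) gives $G_{\rm plan}\ge\mathrm{KL}(Q\|P')$. $\square$

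### A.4 Proofs of Main Theorems

**Proof of Theorem 1.** The argument uses only (3) and (4), so it applies to every $\Psi$-model. Condition on $\mathcal F_{t-1}$. Since $\|u_t\|\le1$, Lemma 1 and (3) show that a Stein payoff is at most the payoff in (2). For a dilation, (4) and (2) give $\mathbb E_PW(X;Z_t)\le1$. For a plan, (4) gives
$$\mathbb E_PW(X;Z_t)\le\sum_{A,B}\pi_{AB}P(B)\le1.$$
Every payoff is therefore nonnegative with conditional mean at most one. The weights sum to $1/2+1/4+1/4=1$, so (5) is a test supermartingale. Ville's inequality gives the level. $\square$

**Proof of Theorem 2.** *Part (c).* Take a matching model with $\mathrm{KL}(Q\|P')<\infty$. If there is none, the claims are vacuous. Under $Q$, a score-based procedure almost surely receives the same inputs from $s$ as from $s'$, so we may run it with $s'$. Let $\Lambda_t=\sum_{i\le t}\log\frac{dQ}{dP'}(X_i)$.

Validity gives $\mathbb E[\mathcal K'_te^{-\Lambda_t}]\le\mathbb E_{P'}\mathcal K'_t\le1$. By Markov's inequality and Borel–Cantelli, $\mathcal K'_t\le t^2e^{\Lambda_t}$ eventually. The strong law then gives $\limsup_tt^{-1}\log\mathcal K'_t\le\mathrm{KL}(Q\|P')$.

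If $\mathbb E\tau'<\infty$, a change of measure, Jensen's inequality and Wald's identity give
$$\alpha\ge\mathbb P_{P'}(\tau'<\infty)\ge\mathbb Ee^{-\Lambda_{\tau'}}\ge\exp\{-\mathrm{KL}(Q\|P')\,\mathbb E\tau'\}.$$
Now take a sequence of matching models whose divergences tend to $\Gamma(Q)$.

*Part (a).* Proposition 4 gives $G_{\rm plan}\ge\Gamma(Q)$. Lemma 3, Borel–Cantelli, Theorem 1 and part (c) give, almost surely,
$$G_{\rm plan}\le\liminf_t\frac{\log\mathcal K_t}{t}\le\limsup_t\frac{\log\mathcal K_t}{t}\le\Gamma(Q).$$
All four quantities are therefore equal.

*Part (d).* The last display also holds with $G_{\rm dil}$ on the left, whether or not the plan accounts open. Proposition 3 gives $G_{\rm dil}\ge\mathrm{KL}(Q\|P)\ge\Gamma(Q)$, so equality holds throughout. The proof of (c) with $P'=P$ applies to any procedure valid under $P$.

*Part (b).* Suppose $\Gamma(Q)=0$. Then $G_{\rm plan}=0$, and Proposition 4 shows that $Q=P'$ for a matching model. Thus $Q$ has full support, and (d) gives $Q=P$.

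For $Q\ne P$, take $0<\gamma<\Gamma(Q)$. Some account has value above $\gamma$, and in the cases of (d) it can be taken to be a dilation account. Hence (6) holds. Moreover,
$$\mathbb E\tau=\sum_{t\ge0}\mathbb P(\tau>t)\le1+\frac{\log(1/\alpha)}{\gamma}+\sum_{t\ge1}\mathbb P(\log\mathcal K_t<\gamma t).\tag{15}$$
The last sum is finite and does not depend on $\alpha$. Divide by $\log(1/\alpha)$, let $\alpha\to0$, and then let $\gamma\uparrow\Gamma(Q)$. Part (c) gives the matching lower bound. $\square$

**Proof of Theorem 3.** The assumption on $\Psi$ implies $c(x,y)\ge s(x)\cdot(y-x)-L|y-x|^2/2$. Since $|u_t(x)|\le1$, the log payoff of an open Stein account is at least
$$r\langle u_t,\xi_t\rangle-\kappa r^2/2.$$
Choose $j\ge1$ with $\delta/(2\kappa)<r=2^{-j}\le\delta/\kappa$, and put
$$\Lambda=\log\frac{2j(j+1)}{\alpha},\qquad R_t=\sum_{1/r<i\le t}\langle u_i,\xi_i\rangle-\frac{Dt}{2}.$$
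As $\kappa r\le D$, we have $\log\mathcal K_t\ge rR_t-\log(2j(j+1))$. So $R_t\le\Lambda/r$ for $0\le t<\tau$. For $T=\min(\tau,N)$ with $N\ge1$, it follows that
$$R_T\le R_{T-1}+\|\xi_T\|\le\Lambda/r+\sqrt{V_T}.$$
Combining this with Lemma 2,
$$\|\Xi_T\|-\frac{DT}{2}\le\frac\Lambda r+5\sqrt{V_T}+\sum_{i\le1/r}\mathbf 1\{T\ge i\}\langle u_i,\xi_i\rangle.$$

Let $n=\mathbb ET$. Wald's identity and Jensen's inequality give $\mathbb E\|\Xi_T\|\ge Dn$ and $\mathbb E\sqrt{V_T}\le\sigma\sqrt n$. Each term of the last sum has mean at most $D$, because $\mathbf 1\{T\ge i\}u_i$ is predictable and has norm at most one. Therefore
$$\frac{Dn}{2}\le\frac{\Lambda+D}{r}+5\sigma\sqrt n\le\frac{\Lambda+D}{r}+\frac{Dn}{4}+\frac{25\sigma^2}{D}.$$
Using $1/r<2\kappa/\delta$, we obtain
$$n\le\frac{100\sigma^2}{D^2}+\frac{8\kappa(\Lambda+1)}{\delta^2}.$$
Finally, $j+1<\log_2(4\kappa/\delta)$ and $2e<6$. Let $N\to\infty$. $\square$

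**Proof of Theorem 4.** For finite $Z$, the function $\ell_Z^\theta(x,y)$ is a maximum over finitely many paths, and so is continuous in $\theta$. Hence $W^\theta(x;Z)$ and $\mathcal K_t^\theta$ are continuous in $\theta$, and the infima below are measurable. Since $\mathcal K^C_t\le\mathcal K_t^\theta$, Theorem 1 gives the level. Theorem 2, applied along a minimizing sequence of parameters, gives $\limsup_tt^{-1}\log\mathcal K_t^C\le\Gamma^C$.

For each $\theta$, pick $\gamma_\theta<\Gamma_\theta(Q)$ and an account with value above $\gamma_\theta$. Choose $\chi$ and $n$ as in the proof of Lemma 3. For an open ball $O$ around $\theta$, let $W^O=\inf_{\theta'\in O}W^{\theta'}$. This function satisfies (7), and it increases to $W^\theta$ as the radius shrinks. So (9) holds for $W^O$ when $O$ is small enough. The rest of that proof uses only (7) and (9), and yields
$$\sum_t\mathbb P\Big(\inf_{\theta'\in O}\log\mathcal K_t^{\theta'}<\gamma_\theta t\Big)<\infty.$$
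Finitely many such balls, with centres $\theta_i$, cover $\Theta$. By a union bound, (6) holds for $\mathcal K^C$ with $\gamma=\min_i\gamma_{\theta_i}$.

Taking every $\gamma_\theta$ equal to an arbitrary $\gamma<\Gamma^C$ proves the limit. If $Q$ is outside the family, Theorem 2(b) lets us take every $\gamma_\theta$ positive, so the limit $\Gamma^C$ is positive. Then (15) gives the upper bound on $\mathbb E\tau^C$. The lower bound follows from Theorem 2(c), since $\tau^C$ is at least the stopping time for each single $\theta$. $\square$

### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $q$ be the density of $Q$, and fix $\eta>0$. There is a positive function $w$, constant on each of finitely many dyadic cubes and on the complement of their union, with $\int|wp-q|<\eta$. Mollify $w$ at a sufficiently small scale. The result $w'$ is smooth, positive and bounded, and still satisfies $\int|w'p-q|<\eta$. Its gradient vanishes outside a set of $Q$-measure at most $\eta$.

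The density $p'\propto w'p$ is then within $\eta$ of $Q$ in total variation. Its score equals $s$ with $Q$-probability at least $1-\eta$. Replacing first the scores and then the law of the first $t$ observations, the level under $p'$ gives $\mathbb P(\tau\le t)\le\alpha+2t\eta$. Let $\eta\to0$ and then $t\to\infty$. $\square$

**Proof of Proposition 2.** For $P=\mathcal N(0,I/L)$ and $Q=\mathcal N(\mu,I/L)$, integration by parts gives $\mathbb E\,\xi(X)=-L\mu\,\mathbb Ek(\cdot,X)$. With $X'$ an independent copy of $X$,
$$D^2=L^2|\mu|^2\,\mathbb Ek(X,X'),\qquad\mathrm{KL}(Q\|P)=L|\mu|^2/2.\tag{16}$$

*(a)* Here $L=1$. For $y\ne0$, put $x=-ay/|y|$ and let $a\to\infty$. The term $(x\cdot y)k(x,y)$ of $h_p(x,y)$ tends to $-|y|$, and the terms with derivatives of $k$ tend to zero. Hence $M_p(y)\ge|y|$.

Let $N\sim\mathcal N(0,I)$, so that $\mathbb E|N|^{-2}=1/(d-2)$. Symmetry and Jensen's inequality give
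$$\mathbb EM_p(X)\ge\mathbb E|N|\ge\sqrt{d-2},\qquad\mathbb Ek(X,X')\le\big(\mathbb E|X-X'|^{-2}\big)^{1/2}=\frac1{\sqrt{2(d-2)}}.$$
Combine these with (1) and (16).

*(b)* First take a shift with $D=\delta$. Since $\mathbb E|X-X'|^2=2d/L\le2$, Jensen's inequality gives $\mathbb Ek(X,X')\ge1/\sqrt3$. By (16), $L^2|\mu|^2\le\sqrt3\delta^2$. Consequently $\mathrm{KL}(Q\|P)\le\delta^2/L$ and $\sigma^2=L^2|\mu|^2+Ld+d\le v$. The change of measure in the proof of Theorem 2(c) gives $\mathbb E\tau'\ge L\log(1/\alpha)/\delta^2$.

Next take $Q=(1-\eta)P+\eta\,\mathrm{Dirac}(z)$, with $\eta=2\delta^2/v$ and $z$ chosen so that $h_p(z,z)=v^2/(4\delta^2)$. This is possible because $v^2/(4\delta^2)\ge d$. Since $\mathbb E_P\,\xi(X)=0$, we have $D=\delta$ and $\sigma^2\le Ld+d+v/2\le v$. Finally, $Q^{\otimes t}\ge(1-\eta)^tP^{\otimes t}$, so
$$\mathbb E\tau'=\sum_{t\ge0}\mathbb P(\tau'>t)\ge(1-\alpha)\sum_{t\ge0}(1-\eta)^t=\frac{(1-\alpha)v}{2\delta^2}.\qquad\square$$
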